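\documentclass[conference]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hr}{\mathsf{H}}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}
\title{Capacity Loss Due to Rare Ergodic Deletions over Indecomposable Finite-State Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study channels in which a stationary ergodic deletion process, independent of the input, is followed by an indecomposable finite-state channel with a finite input alphabet and capacity $C_W>0$. If the deletion probability is $p$ and the deletion process has entropy rate $\Hr$, we show that the capacity is $C_W-\Hr+O(p)$, with a constant that does not depend on the deletion process. The order of the remainder is optimal. The same formula holds for single-symbol insertions, and for both error types together if a deletion and an insertion at any two given positions have joint probability at most $p^{3/2}$. Kazemi and Duman gave the approximation $1-h(p_d)-h(p_s)$ for binary i.i.d. deletions and substitutions when both probabilities vanish. For their channel, our result reduces the remainder to $O(p_d)$ and requires only that the crossover probability stay away from $1/2$. The proof needs no description of the optimal input of the finite-state channel.
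\end{abstract}

\section{Introduction}
In magnetic recording and DNA data storage, lost and inserted symbols occur together with other impairments. These impairments need not be weak, and they often have memory because of intersymbol interference (ISI) or noise bursts. The synchronization errors may be bursty as well. This paper determines how much capacity is lost when rare synchronization errors are placed in front of such a noisy channel.

The coding theorem for memoryless synchronization errors is due to Dobrushin \cite{Dobrushin}. Later versions cover a deletion channel concatenated with a finite-state channel \cite{LiTan}, Markov synchronization errors \cite{Morozov}, and errors correlated with the input \cite{ConRibeiro}. These theorems express the capacity as a limit without evaluating it. Gallager \cite{Gallager61} gave a lower bound for independent and identically distributed (i.i.d.) errors, in which the main loss is the entropy of the error pattern. Further bounds for i.i.d. synchronization errors with noise appear in \cite{Fertonani,Rahmati}, and recent numerical bounds for the noiseless deletion channel in \cite{Pinto,Papailiopoulos}.

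More is known when the errors are rare. For the noiseless binary i.i.d. deletion channel, Kalai, Mitzenmacher and Sudan \cite{Kalai} showed that the capacity is $1-(1+o(1))h(p_d)$, where $p_d$ is the deletion probability and $h$ is the binary entropy function. Kanoria and Montanari \cite{Kanoria} determined the expansion up to order $p_d^2$. Expansions for duplications and insertions are given in \cite{Ramezani,Tegin}. For noiseless two-state Markov deletions, Ma, Ramchandran and Tse \cite{Ma} computed the leading terms of the rate of uniform inputs, and left those of the capacity as an open problem.

The work closest to ours is that of Kazemi and Duman \cite{Kazemi}. For the binary channel with i.i.d. deletions and substitutions of probabilities $p_d$ and $p_s$, their main result is\footnote{We do not use the finite-length bound in \cite{Kazemi}. The quantity $\alpha$ in Theorem 1 of that paper contains a factor $(2e)^{t-1}$, where $t$ is at least three times the logarithm of the number of error patterns. As printed, $\log\alpha$ is therefore not a lower-order term. Corollary \ref{cor:iid} gives an independent proof of \eqref{eq:KD}.}
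\begin{equation}
C=1-(1+o(1))\big(h(p_d)+h(p_s)\big),\quad p_d,p_s\to0.
\label{eq:KD}
\end{equation}
Following \cite{Kalai}, they argue that a receiver that knows the codeword can almost recover the error pattern, unless the codeword is one of a small number of bad words. This counting approach relies on the rate being close to one.

In this paper, we allow strong noise, and we allow memory in both the noise and the synchronization errors. Let $W$ be an indecomposable finite-state channel with a finite input alphabet and capacity $C_W>0$. Let it be preceded by a stationary ergodic, input-independent process of deletions and single-symbol insertions, with error probability at most $p\le1/2$ and entropy rate $\Hr$. If both error types occur, we assume the pair condition \eqref{eq:pair} below, which i.i.d. errors satisfy. We prove that
\begin{equation}
-Kp\le C-(C_W-\Hr)\le Kp\log\Big(2+\frac1{C_W}\Big),
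\label{eq:main}
\end{equation}
where $K$ depends only on the input alphabet size, the number of states and the mixing time of $W$. Neither the order in $p$ nor the logarithmic factor can be improved in general.

The result sharpens \eqref{eq:KD} and extends it to insertions, as asked in \cite{Kazemi}. It also gives the leading loss for the Markov deletions of \cite{Ma}, and applies to Gaussian ISI and Gilbert--Elliott channels. We do not identify the coefficient of $p$, so \cite{Kanoria} remains more precise for noiseless binary i.i.d. deletions.

We keep the pattern-recovery idea of \cite{Kalai,Kazemi}, in the entropy form used in \cite{Kanoria,Ma}. The main new step replaces the counting of bad words. We show that words on which two alignments are hard to distinguish at the output carry little information through $W$. An input that nearly achieves $C_W$ must therefore mostly avoid them, whatever its other properties are. This plays the role of the bounds on long runs in \cite{Kanoria}.

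Logarithms are in base two, and distances between probability laws are in total variation. An interval is a set of consecutive integers, and $x[J]$ is the restriction of a sequence $x$ to a set $J$. The constants in $O(\cdot)$ depend only on the parameters $q$, $|\cS|$ and $\nu$ introduced next, unless stated otherwise.

\section{System Model}
The channel consists of a synchronization stage followed by a noise stage. Its input alphabet $\cX$ has finite size $q\ge2$.

A \emph{pattern} $a=(a_1,\dots,a_n)$ gives one instruction for each symbol of $x\in\cX^n$. The symbol is kept, deleted, or subjected to an insertion. An insertion replaces it by two symbols, each of which is either a copy of it or a letter specified by $a_i$. This covers duplications, random insertions, and the insertion model of \cite{Gallager61}. Deletions and insertions are called \emph{errors}, and $\wt(a)$ is their number. The resulting word is $x_a$. Its length depends only on $a$.

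The channel uses a random pattern $A$ that is independent of the input. For $0<p\le1/2$, we call $A$ \emph{$p$-sparse} if, for all $i,j$,
\begin{align}
\Pr[A_i\text{ is an error}]&\le p,\label{eq:marg}\\
\Pr[A_i\text{ is a deletion},\,A_j\text{ is an insertion}]&\le p^{3/2}.\label{eq:pair}
\end{align}
Condition \eqref{eq:pair} is automatic if only one error type occurs, and it follows from \eqref{eq:marg} if the $A_i$ are independent. There are $1+(q+1)^2$ error instructions, so
\begin{equation}
H(A_i)\le h(p)+O(p)=O\big(p\log(1/p)\big).
\label{eq:HAi}
\end{equation}

The noise stage $W$ has a finite state set $\cS$ and a standard Borel output alphabet, for example a finite set or $\mathbb R$. Given the current input symbol and state, it draws an output symbol and the next state from a fixed kernel, using fresh randomness. We assume that $W$ is \emph{indecomposable} \cite[Sec.~4.6]{Gallager68}: there is an integer $\nu\ge1$ such that, for every input word of length $\nu$ and any two initial states, the two laws of the final state are at distance at most $1/2$. After $k\nu$ symbols, this distance is at most $2^{-k}$. Examples are memoryless channels, channels with finite ISI and white Gaussian noise, and channels driven by an irreducible aperiodic Markov chain.

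We fix an arbitrary initial state and write $W(z)$ for the random output on an input word $z$. The received sequence is
\[
Y=W(X_A).
\]
The capacity $C$ is the supremum of the rates achievable with vanishing average error probability. For the noise stage alone, we put
\[
c_n=\max_{X}I(X;W(X)),\qquad C_W=\lim_{n\to\infty}c_n/n,
\]
where $X$ ranges over random words of length $n$. The limit exists by Lemma \ref{lem:cn}. We assume throughout that $C_W>0$.

The channel of \cite{Kazemi} is the case of i.i.d. deletions followed by a binary symmetric channel (BSC) with crossover probability $p_s'=p_s/(1-p_d)$.

\section{Fixing the Block Length}
We first estimate the largest mutual information at a fixed block length, without assuming stationarity. Since $A$ is independent of $X$,
\begin{equation}
I(X;Y)=I(X_A;Y)-H(A)+H(A|X,Y).
\label{eq:chain}
\end{equation}
The main task is to show that the last term is small for an optimal input. We begin with two facts about $W$, which are quantitative forms of arguments in \cite[Sec.~4.6]{Gallager68}.

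\begin{lemma}
\label{lem:local}
For every random $X\in\cX^n$, a change of the initial state changes $I(X;W(X))$ by $O(1)$. Moreover, for every pattern $a$,
\[
|I(X;W(X_a))-I(X;W(X))|=O(\wt(a)).
\]
\end{lemma}

\begin{IEEEproof}
Introduce the errors one at a time. It then suffices to compare two functions of $X$ of the form $Z=(Z_1,Z_2,Z_3)$ and $Z'=(Z_1,Z_2',Z_3)$, where all parts have fixed lengths and $Z_2,Z_2'$ have at most two symbols.

Given $X$, couple the two transmissions as follows. They coincide on $Z_1$ and are independent on $Z_2$ and $Z_2'$. The word $Z_3$ is sent in rounds of $\nu$ symbols. In each full round we use a coupling, depending only on the two current states and the inputs of the round, under which the final states agree with probability at least $1/2$. An incomplete last round is run independently. Once the states agree at the end of a round, the transmissions merge and stay identical. Let $T$ be the number of symbols of $Z_3$ sent before merging, or the length of $Z_3$ if they never merge. Then $\Pr[T>k\nu]\le2^{-k}$.

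Write $W(Z)=(Y_1,Y_2,Y_3)$, where $Y_1$ is the output on $Z_1$ and $Y_3$ is the output after merging. Let $\Omega$ consist of $T$, $Z_2$, $Z_2'$, the first $T$ symbols of $Z_3$, and the states just before and just after $Y_2$. Then $H(\Omega)=O(1)$. Given $\Omega$, the part $Y_2$ is independent of $(X,Y_1,Y_3)$. Also, $(Y_1,Y_3)$ is a function of $(W(Z'),T)$. Hence
\[
I(X;W(Z))\le I(X;Y_1,Y_3,\Omega)\le I(X;W(Z'))+H(\Omega).
\]
The reverse inequality follows by symmetry. For the first claim, take $Z_1,Z_2,Z_2'$ empty and start the coupling from the two initial states.
\end{IEEEproof}

We will often cut an input $X$ of $W$ at fixed positions into segments $X^{(k)}$. Let $Y^{(k)}$ be the output of segment $k$, and let $S_k$ be the state before it. Given $X$ and all the $S_k$, the outputs $Y^{(k)}$ are independent, and the law of $Y^{(k)}$ depends only on $(X^{(k)},S_k,S_{k+1})$. Therefore
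\begin{equation}
I(X;W(X))\le\sum_k I(X^{(k)},S_k,S_{k+1};Y^{(k)}).
\label{eq:cut}
\end{equation}
By the chain rule, the $k$-th term exceeds each of $I(X^{(k)};Y^{(k)})$ and $I(X^{(k)};Y^{(k)}|S_k)$ by at most $2\log|\cS|$.

\begin{lemma}
\label{lem:cn}
The limit $C_W$ exists and does not depend on the initial state, and $c_n=nC_W+O(1)$.
\end{lemma}

\begin{IEEEproof}
Inequality \eqref{eq:cut} and Lemma \ref{lem:local} give $c_{n+n'}\le c_n+c_{n'}+O(1)$. Now send independent optimal inputs $X^{(1)},X^{(2)}$ of lengths $n,n'$. The state $S_2$ is independent of $X^{(2)}$, so
\begin{align*}
c_{n+n'}&\ge I(X^{(1)};Y^{(1)})+I(X^{(2)};Y^{(2)})\\
&\ge c_n+I(X^{(2)};Y^{(2)}|S_2)-\log|\cS|\\
&\ge c_n+c_{n'}-O(1).
\end{align*}
Thus, for some $K_0=O(1)$, the sequence $c_n+K_0$ is subadditive and $c_n-K_0$ is superadditive. Fekete's lemma gives the limit and $|c_n-nC_W|\le K_0$. By Lemma \ref{lem:local}, the limit is the same for all initial states.
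\end{IEEEproof}

For the rest of this section, set
\begin{equation}
m=\lceil K_1/C_W\rceil,\qquad \epsilon=m^{-3},\qquad\theta=m^{-11}.
\label{eq:m}
\end{equation}
Here $K_1$ is sufficiently large in terms of $q,|\cS|,\nu$. Since $C_W\le\log q$, this also makes $m$ as large as needed. The implied constants in the lemmas below do not depend on $K_1$.

A \emph{window} of a word is a block of $2m$ consecutive symbols. Its \emph{signature} is the law of the last $m$ outputs when the window alone is sent through $W$. If the window is sent from any other state, the law of these outputs is within $2^{-\lfloor m/\nu\rfloor}\le\epsilon$ of the signature. Two words of equal length \emph{clash} at position $j$ if their windows ending at $j$ have signatures at distance more than $4\epsilon$. The next lemma shows that words with many clashes can be told apart.

\begin{lemma}
\label{lem:test}
If $z$ and $z'$ clash at $N\ge1$ or more positions, there is a test that decides from the output of $W$ which of them was sent, with error probability at most $\exp(-\epsilon^2N/m)$ for either word and every initial state.
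\end{lemma}

\begin{IEEEproof}
Choose $N'\ge N/(2m)$ clashing positions that are congruent modulo $2m$. Their windows are disjoint. For each chosen $j$, fix an event whose probabilities $u_j,u_j'$ under the two signatures satisfy $u_j-u_j'>4\epsilon$. Let $\xi_j$ indicate that the last $m$ outputs of the window fall in this event.

Given everything before the window, the mean of $\xi_j$ is at least $u_j-\epsilon$ under $z$ and at most $u_j'+\epsilon$ under $z'$. The test compares $\sum_j\xi_j$ with $\sum_j(u_j+u_j')/2$. By the Azuma--Hoeffding inequality, it errs with probability at most $\exp(-2\epsilon^2N')$.
\end{IEEEproof}

For two patterns $a,b$ of length $\ell$, an index $i\in\{0,\dots,\ell\}$ is a \emph{meeting point} if they turn the first $i$ symbols into words of equal length. The pair $(a,b)$ is a \emph{detour} if $\ell\ge2$ and its meeting points are exactly $0$ and $\ell$. A detour is \emph{light} if $\wt(a),\wt(b)\le\theta\ell$. Every detour contains an error, so a light detour has $\ell\ge m^{11}$.

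{\bf Definition:} A word $x\in\cX^\ell$ is \emph{bad} if there is a light detour $(a,b)$ such that $x_a$ and $x_b$ clash at fewer than $\epsilon\ell$ positions.

Different words may have almost the same output law, so bad words can be numerous. We bound the information they carry.

\begin{lemma}
\label{lem:bad}
If $X$ is supported on bad words of length $\ell$, then $I(X;W(X))=O(\ell/m)$ for every initial state.
\end{lemma}

\begin{IEEEproof}
We first give each bad word $x$ a short label that nearly determines all its signatures. Fix a light detour $(a,b)$ showing that $x$ is bad. Call a window of $x_a$ \emph{clean} if it is the image of a window of $x$ on which $a$ has no error, and likewise for $x_b$. Each error prevents at most $2m+1$ windows from being clean.

Form a graph whose vertices are the end positions of the windows of $x$. Suppose that the windows of $x_a$ and $x_b$ ending at $j$ are both clean and do not clash. We then join the end positions $\alpha_j$ and $\beta_j$ of their preimages. Since $\theta\ell\ge1$, the number of such $j$ is at least
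\[
(1-\theta)\ell-2m-2(2m+1)\theta\ell-\epsilon\ell\ge(1-2\epsilon)\ell.
\]
We have $\alpha_j\ne\beta_j$, since otherwise $\alpha_j-1$ would be a meeting point strictly between $0$ and $\ell$. Both $\alpha_j$ and $\beta_j$ increase strictly with $j$. Hence $\alpha_j\mapsto\beta_j$ is an increasing partial map without fixed points, and such a map has no cycles. The graph is therefore a union of disjoint paths. Counting vertices and edges, there are at most $2\epsilon\ell$ of them.

Cut the paths, by a fixed rule, into pieces of at most $m^2$ vertices, using at most $2\epsilon\ell+\ell/m^2\le3\ell/m^2$ pieces. Every signature in a piece is within $4\epsilon m^2=4/m$ of the first one.

The \emph{label} of $x$ consists of $(a,b)$, the set of clashing positions, and the content of the first window of each piece. The first two items determine the pieces. The logarithm of the number of labels is thus at most
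\[
2\ell\big(h(\theta)+O(\theta)\big)+2\ell\,h(\epsilon/2)+\frac{6\ell\log q}{m}=O(\ell/m).
\]
So it suffices to prove the lemma when the label of $X$ is fixed.

Apply \eqref{eq:cut} with segments of length $m$, the last one possibly shorter. The first and last segments contribute $O(m)$, which is $O(\ell/m)$. For any other segment, the law of $Y^{(k)}$ given $X=x$ is within $\epsilon+4/m\le5/m$ of a law determined by the label. We can therefore couple $Y^{(k)}$ with a variable $Y'$, independent of $X$, so that the indicator $G$ of $\{Y^{(k)}\ne Y'\}$ has mean at most $5/m$. Then
\begin{align*}
I(X^{(k)};Y^{(k)})&\le H(G)+I(X^{(k)};Y^{(k)}|Y',G)\\
&\le1+\frac5m\cdot m\log q=O(1).
\end{align*}
Summing over the segments completes the proof.
\end{IEEEproof}

Let $B_\ell(x)$ be the union of the intervals $J$ with $|J|\ge\ell$ for which $x[J]$ is bad. The next lemma bounds its size in terms of how far the input is from being optimal for $W$.

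\begin{lemma}
\label{lem:few}
Let $X\in\cX^n$ be random, and put $\Delta=c_n-I(X;W(X))$. For every $\ell\ge1$,
\[
\E|B_\ell(X)|=O\big(m(\Delta+1)+m^2n2^{-\ell/m}\big).
\]
\end{lemma}

\begin{IEEEproof}
Among the intervals defining $B_\ell(X)$, take a minimal subcover and order it from left to right. Its odd-numbered members are pairwise disjoint, and so are its even-numbered members. This gives a disjoint family $\cF$, a function of $X$, with total length $\|\cF\|\ge|B_\ell(X)|/2$.

Condition on $\cF$, and apply \eqref{eq:cut} to its members and the at most $|\cF|+1$ gaps. By Lemma \ref{lem:bad}, a member $J$ contributes $O(|J|/m)+O(1)$. By Lemma \ref{lem:cn}, a gap of length $g$ contributes at most $gC_W+O(1)$. Since $|\cF|\le\|\cF\|/m$, we get
\[
I(X;W(X))\le H(\cF)+c_n+O(1)-\big(C_W-O(\tfrac1m)\big)\E\|\cF\|.
\]
As $C_W\ge K_1/m$, the last coefficient is at least $2/m$ for large $K_1$. Thus
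\begin{equation}
\tfrac2m\E\|\cF\|\le\Delta+O(1)+H(\cF).
\label{eq:F}
\end{equation}
Gibbs' inequality with weights $2^{-\|\cF\|/m}$ gives
\begin{align*}
H(\cF)&\le\tfrac1m\E\|\cF\|+\log\prod_{J:\,|J|\ge\ell}\big(1+2^{-|J|/m}\big)\\
&\le\tfrac1m\E\|\cF\|+3mn2^{-\ell/m}.
\end{align*}
Here we used that there are at most $n$ intervals of each length, and that $1-2^{-1/m}\ge1/(2m)$. Substituting in \eqref{eq:F} proves the lemma.
\end{IEEEproof}

We can now bound the last term of \eqref{eq:chain}. We use the standard Bayesian device of comparing the true pattern with a sample from its posterior distribution.

\begin{lemma}
\label{lem:recover}
Let $A$ be $p$-sparse with $1/n\le p\le m^{-300}$, and let $X$ satisfy $c_n-I(X;W(X))\le n\sqrt p$. Then
\[
H(A|X,Y)=O(np\log m+\log n).
\]
\end{lemma}

\begin{IEEEproof}
\emph{Step 1: Side information.}
Let $L=\lceil m\log(1/p)\rceil$. Let $\rho_t(x)$ be the largest length below $L$ of an interval $J\ni t$ with $x[J]$ bad, or zero if there is none. Then $\sum_t\rho_t(x)\le\sum_{\ell<L}|B_\ell(x)|$, and Lemma \ref{lem:few} gives
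\begin{equation}
\E|B_L(X)|=O(mn\sqrt p),\quad \E\sum_t\rho_t(X)=O(m^3n).
\label{eq:rho}
\end{equation}
Put $R=A[B_L(X)]$. By \eqref{eq:HAi}, \eqref{eq:rho} and $m\le p^{-1/300}$, we have $H(R|X)=O(np)$.

Draw $A'$ from the conditional law of $A$ given $(X,Y,R)$, conditionally independently of $A$. Then $(X,Y,A')$ has the same law as $(X,Y,A)$, and
\begin{equation}
\begin{split}
H(A|X,Y)&\le H(R|X)+H(A|X,Y,R,A')\\
&\le O(np)+H(A|A').
\end{split}
\label{eq:post}
\end{equation}
The two patterns agree on $B_L(X)$. Both produce $|Y|$ symbols, so $0$ and $n$ are meeting points. If $u<v$ are consecutive meeting points with $v-u\ge2$, we call $\{u+1,\dots,v\}$ an \emph{excursion}. The excursions are disjoint, and on each of them the two patterns form a detour. Let $V$ be their union.

\emph{Step 2: Total length of the excursions.}
We show that
\begin{equation}
\E|V|=O(npm^{60}).
\label{eq:V}
\end{equation}
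Put $D=p^{-1/4}$. Each excursion $J$ falls into at least one of four cases.

(i) \emph{$|J|\le D$ and one pattern has no error on $J$.} The other pattern then has both a deletion and an insertion on $J$. By \eqref{eq:pair}, the expected number of these excursions is at most $4nDp^{3/2}=4np^{5/4}$. Their expected total length is at most $4np$.

(ii) \emph{The detour on $J$ is not light.} These excursions have total length at most $(\wt(A)+\wt(A'))/\theta$, whose mean is at most $2npm^{11}$.

(iii) \emph{$X[J]$ is bad.} The patterns differ on $J$, so $J\not\subseteq B_L(X)$ and hence $|J|<L$. One of the patterns has an error at some $t\in J$, and $|J|\le\rho_t(X)$. Each of $A$ and $A'$ is independent of $X$. By \eqref{eq:marg} and \eqref{eq:rho}, the expected total length is at most $2p\,\E\sum_t\rho_t(X)=O(npm^3)$.

(iv) \emph{None of the above holds.} For each word of length $\ell$ that is not bad, and each unordered light detour $\{a,b\}$, fix a test from Lemma \ref{lem:test} that decides between $a$ and $b$. Its error probability is at most $\exp(-\ell/m^{10})$.

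Call an arbitrary interval $J$ \emph{misleading for $A$} if $X[J]$ is not bad and, for some light detour $\{A[J],b\}$, the test chooses $b$ when applied to the part of $Y$ that $A$ assigns to $J$. For $|J|=\ell$, there are at most $2^{\ell(h(\theta)+O(\theta))}$ choices of $b$, and $h(\theta)=O(m^{-11}\log m)$. Given $X$ and $A$, the interval is therefore misleading with probability at most $\exp(-\ell/(2m^{10}))$.

On an excursion in case (iv), both patterns assign the same part of $Y$ to $J$. The test for $\{A[J],A'[J]\}$ rejects one of them, so $J$ is misleading for that pattern. Since (i) fails, either the rejected pattern has an error on $J$ or $|J|>D$. A fixed interval of length $\ell$ contains an error of $A$ with probability at most $p\ell$, and $\mathbf 1\{\ell>D\}\le p\ell^4$. By the symmetry between $A$ and $A'$, the expected total length in case (iv) is at most
\[
2n\sum_{\ell\ge1}\ell\,(p\ell+p\ell^4)\,e^{-\ell/(2m^{10})}=O(npm^{60}).
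\]
This proves \eqref{eq:V}.

\emph{Step 3: Describing $A$ from $A'$.}
Let $P_0$ be the set of first positions of the excursions on which $A'$ has no error. Such an excursion is in case (i) or is longer than $D$. Since $m^{60}\le p^{-1/5}$,
\[
\E|P_0|\le4np^{5/4}+\E|V|/D=O(np^{21/20}).
\]
Consequently, $H(P_0)\le nh(\E|P_0|/n)=O(np)$. Let $P$ be the union of $P_0$ and the error positions of $A'$. Put $k=|P|$, so that $\E k=O(np)$.

Every excursion contains a point of $P$. To the first such point, attach the number of positions of the excursion before it and the number from it onward. Attach two zeros to every other point of $P$. These $2k$ nonnegative integers sum to $|V|$ and determine $V$.

At a position outside $V$, the two patterns produce equally many symbols, so one has an error exactly when the other does. All errors of $A$ therefore lie in $V\cup P$. Given $A'$, we describe in turn $P_0$, the numbers $|V|$ and $\wt(A)$, the set $V$, the error positions of $A$, and the instructions at those positions. This gives
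\begin{align*}
H(A|A')\le{}&\E\log\binom{|V|+2k}{2k}+\E\log\binom{|V|+k}{\wt(A)}\\
&+2\log(n+1)+O(np).
\end{align*}
For $M\ge1$, the inequality $\binom uj M^{-j}\le(1+1/M)^u$ yields $\log\binom uj\le j\log M+(u/M)\log e$. With $M=m^{60}$ and \eqref{eq:V}, both expectations are $O(np\log m)$. The lemma now follows from \eqref{eq:post}.
\end{IEEEproof}

\begin{thm}
\label{thm:finite}
Let $W$ be an indecomposable finite-state channel with $C_W>0$. Let $A$ be any input-independent $p$-sparse pattern of length $n\ge1/p$. Then
\begin{align*}
\max_XI(X;Y)\ge{}&nC_W-H(A)-O(np),\\
\max_XI(X;Y)\le{}&nC_W-H(A)\\
&+O\big(np\log(2+1/C_W)+\log n\big).
\end{align*}
\end{thm}

\begin{IEEEproof}
For every input, Lemma \ref{lem:local} and the independence of $A$ and $X$ give
\begin{gather}
|I(X;Y|A)-I(X;W(X))|=O(np),\label{eq:known}\\
I(X;Y|A)-H(A)\le I(X;Y)\le I(X;Y|A).\label{eq:sandwich}
\end{gather}
Taking an input that attains $c_n$ and using Lemma \ref{lem:cn} proves the lower bound.

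For the upper bound, let $X$ maximize $I(X;Y)$. Conditioning on the length of $X_A$ and applying Lemma \ref{lem:cn}, we get
\begin{equation}
I(X_A;Y)\le C_W\E|X_A|+O(\log n),
\label{eq:length}
\end{equation}
where $\E|X_A|\le n(1+p)$. By \eqref{eq:m}, $\log m=O(\log(2+1/C_W))$. In view of \eqref{eq:chain}, it remains to show that $H(A|X,Y)=O(np\log m+\log n)$.

If $p>m^{-300}$, this follows from $H(A|X,Y)\le H(A)$ and \eqref{eq:HAi}. Otherwise, \eqref{eq:known}, \eqref{eq:sandwich} and the lower bound give
\[
I(X;W(X))\ge I(X;Y)-O(np)\ge c_n-O\big(np\log(1/p)\big).
\]
For large $K_1$, the condition $p\le m^{-300}$ makes the last error term at most $n\sqrt p$. Lemma \ref{lem:recover} then applies.
\end{IEEEproof}

\section{Capacity for Stationary Ergodic Errors}
We now let the block length grow. The converse follows from Theorem \ref{thm:finite}. For achievability, the decoder tries all typical patterns, at a cost of $\Hr$ bits per symbol.

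\begin{thm}
\label{thm:main}
Let $W$ be an indecomposable finite-state channel with a finite input alphabet and $C_W>0$. Let $(A_i)$ be a stationary ergodic, input-independent, $p$-sparse pattern process with entropy rate $\Hr$. Then the capacity of the channel $Y=W(X_A)$ satisfies
\[
-Kp\le C-(C_W-\Hr)\le Kp\log(2+1/C_W),
\]
where $K$ depends only on $q$, $|\cS|$ and $\nu$.
\end{thm}

\begin{IEEEproof}
The upper bound follows from Fano's inequality and Theorem \ref{thm:finite}.

For the lower bound, fix $\eta>0$, an integer $r$, and an input $X$ with law $Q$ that attains $c_r$. For a pattern $a$ of length $r$ and an initial state $s$, define
\[
\imath_{a,s}(x;y)=\log\frac{\Pr[X=x\mid W(X_a)=y]}{Q(x)}
\]
on the support of $Q$. Under the joint law of $X$ and $W(X_a)$, this has finite variance because $X$ takes finitely many values. By Lemmas \ref{lem:local} and \ref{lem:cn}, its mean is at least $rC_W-K'(1+\wt(a))$ for some $K'=O(1)$.

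Let $n=kr$. Other lengths are handled by padding, since the decoder will read only a prefix of the output. Draw the codewords independently, each as $k$ independent blocks with law $Q$. By the Shannon--McMillan--Breiman and ergodic theorems, there is a set $\mathcal T$ of at most $2^{n(\Hr+\eta)}$ patterns, each with at most $2pn$ errors, whose probability tends to one.

The decoder considers each $a\in\mathcal T$ and each $(s_1,\dots,s_k)\in\cS^k$. If the output is long enough, it cuts a prefix into $k$ pieces of the lengths prescribed by $a$. It accepts a codeword $x$ if, for some such choice,
\[
\sum_{j=1}^k\imath_{a^{(j)},s_j}(x^{(j)};y^{(j)})\ge\tau,
\]
where $\tau=n(C_W-2K'p-K'/r-\eta)$.

Condition on $A=a\in\mathcal T$, and take the transmitted codeword and the true states. Each input block is independent of the past. Given the past, the $j$-th term thus has mean at least $rC_W-K'(1+\wt(a^{(j)}))$ and variance bounded independently of $n$. By Chebyshev's inequality for martingale differences, the transmitted codeword is accepted with probability tending to one.

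Any other codeword is independent of the output. For a fixed output, pattern and state sequence, the mean of $2$ raised to the above sum equals one. By Markov's inequality and the union bound, this codeword is accepted with probability at most $|\mathcal T||\cS|^k2^{-\tau}$. Hence every rate below
\[
C_W-\Hr-2K'p-(K'+\log|\cS|)/r-2\eta
\]
is achievable. Let $r\to\infty$ and $\eta\to0$.
\end{IEEEproof}

\begin{cor}
\label{cor:iid}
Fix $\sigma<1/2$. Let i.i.d. deletions and single-symbol insertions, with probabilities $p_d$ and $p_i$ satisfying $p_d+p_i\le1/2$, be followed by a BSC with crossover probability $p_s'\le\sigma$. Then
\[
C=1-h(p_d)-h(p_i)-h(p_s')+O(p_d+p_i).
\]
In particular, for $p_i=0$ and $p_s=(1-p_d)p_s'$,
\[
C=1-h(p_d)-h(p_s)+O(p_d).
\]
The implied constants depend only on $\sigma$.
\end{cor}

\begin{IEEEproof}
Apply Theorem \ref{thm:main} with $p=p_d+p_i$, $q=2$ and $|\cS|=\nu=1$. We have $C_W=1-h(p_s')\ge1-h(\sigma)$ and $\Hr=h(p_d)+h(p_i)+O(p)$. For the second formula, note that $0\le h(p_s')-h(p_s)\le p_dp_s'\log(1/p_s)=O(p_d)$ when $p_s>0$.
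\end{IEEEproof}

\begin{cor}
\label{cor:markov}
Let $W$ be as in Theorem \ref{thm:main}. Let the deletions form a stationary two-state Markov chain with deletion probability $p_d\le1/2$, in which a burst starts at a given position with probability $\lambda\in(0,p_d]$. Without insertions,
\[
C=C_W-\lambda\log(1/\lambda)+O(p_d),
\]
where the implied constant depends only on $W$.
\end{cor}

\begin{IEEEproof}
The entropy rate is
\[
(1-p_d)h\Big(\frac{\lambda}{1-p_d}\Big)+p_dh\Big(\frac\lambda{p_d}\Big)=\lambda\log\frac1\lambda+O(p_d),
\]
and Theorem \ref{thm:main} applies.
\end{IEEEproof}

For a fixed mean burst length $p_d/\lambda$, the leading loss is thus determined by the frequency of the bursts. The following three examples show in what sense Theorem \ref{thm:main} is sharp.

\emph{The remainder is not $o(p)$ for any $W$.} Take the deletions of Corollary \ref{cor:markov} with $p_d=p$. By \eqref{eq:length} and data processing, $C\le(1-p)C_W$. For small enough $\lambda$ we have $\Hr\le pC_W/2$, and then $C-(C_W-\Hr)\le-pC_W/2$.

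\emph{The logarithmic factor is needed in a bound that is uniform in $p$ and $C_W$.} Take a BSC with $C_W\le1/2$ and i.i.d. deletions with $p=C_W$. Since $C\ge0$,
\[
C-(C_W-\Hr)\ge h(p)-p\ge p\log(1/C_W).
\]

\emph{Condition \eqref{eq:pair} cannot be omitted.} Let $W$ be the noiseless binary channel, and group the positions into consecutive pairs with a uniformly random offset. In each pair, independently with probability $p$, delete the first bit and insert a uniform bit in front of the second. This process is stationary ergodic, satisfies \eqref{eq:marg}, and has $\Hr=(h(p)+p)/2$. Its only effect is to flip every other bit independently with probability $p/2$, so $C=1-h(p/2)/2$. Hence $C-(C_W-\Hr)\sim\frac14p\log(1/p)$ as $p\to0$.

\section{Conclusions}
We showed that stationary ergodic, input-independent deletions reduce the capacity of a subsequent indecomposable finite-state channel of positive capacity by their entropy rate, up to a term linear in the deletion probability. Single-symbol insertions obey the same law, and so do both error types together under the pair condition \eqref{eq:pair}. The converse rests on the fact that input words that hide a change of alignment carry little information. It remains open to find the linear coefficient for a general finite-state channel, and to treat systems in which noise with memory acts before the synchronization errors.

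\end{document}
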